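\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{The number of quadratic constraints needed to characterize the Nash equilibria of some constrained stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh and Hemachandra identified the stationary Nash equilibria of two classes of finite constrained stochastic games with the global minima of mathematical programs. For two players with decoupled constraints these are quadratic programs. Otherwise the number of nonlinear constraints grows with the numbers of states and actions. We determine how far this number can be reduced. We keep their strong Slater and unichain assumptions, and consider programs with a quadratic objective, any number of variables and linear constraints, and $r$ quadratic equations or inequalities. For single controller games with $k\ge1$ coupled constraints, $r=2k+1$ is always sufficient and is necessary in the worst case, for both average and discounted costs. For the zero sum games of this class the exact number is $2k$. For $N$-player average cost games with independent aperiodic state processes it is $2K+1$ whenever $K\ge1$. Here $K$ is the number of coupled constraints plus the total dimension of the stationary strategy sets of all players except the two largest. The programs that attain these numbers have polynomial size. The lower bounds use no complexity assumption. They hold for programs of any size, even with real coefficients and integer variables.
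\end{abstract}

\section{Introduction}

Many equilibrium problems can be rewritten as a single optimization problem, and the form of that problem reflects how complicated the game is. Matrix games lead to linear programs. Bimatrix games lead to quadratic programs, that is, to a quadratic objective over a polyhedron \cite{MS}, and so do nonzero sum single controller stochastic games \cite{Filar}. The programs of Filar et al.\ \cite{FSTV} for general stochastic games have nonlinear constraints.

In a constrained stochastic game each player must also keep some further costs below given bounds. Stationary equilibria exist under a strong Slater condition, together with an ergodicity condition for average costs \cite{AS,AABDEM}. We call a constraint \emph{decoupled} if it does not depend on the other players, and \emph{coupled} otherwise. Zero sum games with decoupled constraints have been solved by linear programs in the single controller case \cite{HK,ASS} and in the case of independent state processes \cite{AAMM}. Singh and Hemachandra \cite{SH} treat the nonzero sum versions of these two classes, allow coupled constraints, and give programs whose global minima yield all stationary equilibria. With two players and no coupled constraint these are quadratic programs. One coupled constraint, however, can produce a nonlinear constraint for every state-action pair of its owner. With $N$ players the constraints have degree up to $N$.

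In this paper we ask how much of this nonlinearity is needed. We allow a quadratic objective and arbitrarily many variables and linear constraints, and we count the quadratic equations and inequalities that must be added. Under the strong Slater and unichain assumptions of \cite{SH} we prove the following.
\begin{enumerate}
\item The stationary equilibria of a single controller game with $k\ge1$ coupled constraints are given by a program of polynomial size with $2k+1$ quadratic constraints, whatever the numbers of states, actions and decoupled constraints (Theorem \ref{thm:upper}).
\item For every $k\ge1$ there is such a game for which no program, of any size, has fewer quadratic constraints. The same bound holds for a family of games with unique equilibria, if the program has optimal value zero and the parameters of the family enter it in the same way as variables (Theorem \ref{thm:lower}).
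\item For zero sum single controller games the worst case number is exactly $2k$ (Theorem \ref{thm:zs}).
\item Consider $N$-player games with independent aperiodic state processes and $k$ coupled constraints in total. Let $d_1\ge\dots\ge d_N$ be the dimensions of the stationary strategy sets, and let $K=k+d_3+\dots+d_N\ge1$. With $d_1,d_2$ unrestricted, the worst case number is exactly $2K+1$ (Theorem \ref{thm:ind}). Thus a coupled constraint costs exactly as much as an additional player with two actions.
\end{enumerate}

For the upper bounds we start, as in \cite{SH}, from the best response linear programs and their duals. Most of the nonlinear terms are products of one scalar, such as a multiplier, with a long vector. The equality case of the Cauchy--Schwarz inequality, a standard way to express that vectors are parallel, enforces all these products together. The lower bounds are the main part of the work. They rest on a second order analysis of the way the Fritz John multipliers of an arbitrary program vary along its set of global minima (Proposition \ref{prop:key}). Its starting point, that the critical points belonging to a fixed multiplier form an affine space, is taken from \cite{Barvinok,GP}. The quadratic forms that we follow belong to the second fundamental form of local differential geometry \cite{GH}. Our example games compute by means of matching pennies gadgets, in the manner of \cite{Bubelis,DGP}.

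The number of quadratic constraints is a familiar parameter, since systems of a fixed number of quadratic equations can be solved in polynomial time \cite{Barvinok,GP}. Our programs also have many linear inequalities, so we claim no polynomial time algorithm, but they do give short exact descriptions of equilibria when $k$ is fixed (Remark \ref{rem:GP}). On the negative side, equilibria of three player games can be irrational and can form very general sets \cite{Bubelis,Datta}, and algebraic degrees of generalized Nash equilibrium problems are computed in \cite{NRT}. Irrationality excludes quadratic programs with rational data. Lower bounds obtained by counting degrees or connected components become weaker as variables are added to the program. Ours do not. They are lower bounds on extended formulations in the spirit of \cite{Yannakakis}, for a nonconvex model in which linear constraints are free. We know of no earlier bound of this kind for equilibrium sets.

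Section \ref{sec:sc} deals with single controller games, including the zero sum case. Section \ref{sec:ind} deals with independent state processes. Proposition \ref{prop:key} is proved in Appendix \ref{app}.

\section{Single controller constrained stochastic game}\label{sec:sc}

We use the model of \cite[Section 2]{SH}. It consists of the following objects.
\begin{enumerate}
\item[(i)] A finite state space $S$, an initial distribution $\gamma$, and finite action sets $A^i(s)$, $i=1,2$. We put $\mathcal K^i=\{(s,a):s\in S,\ a\in A^i(s)\}$. Stationary strategies of the two players are denoted by $f$ and $g$.
\item[(ii)] Transition probabilities $p(s'|s,a^2)$, which do not depend on the action of player 1.
\item[(iii)] Immediate costs $c^i(s,a^1,a^2)$. Either both players minimize their expected average costs, or both minimize their expected discounted costs with factor $\beta\in[0,1)$, normalized by $1-\beta$. We write $\beta=1$ for the average criterion.
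\item[(iv)] The subscription constraints of player 1, which are finitely many linear inequalities in the probabilities $f(s,a^1)$.
\item[(v)] The realization constraints of player 2. Each is an upper bound on the expected average or discounted value of an immediate cost $d(s,a^1,a^2)$. Subtracting the bound from $d$, we take it to be zero. The constraint is decoupled if $d$ does not depend on $a^1$. The number of coupled constraints is $k$.
\end{enumerate}
A stationary pair $(f,g)$ is a \emph{Nash equilibrium} if each strategy satisfies its owner's constraints against the other strategy, and has the least cost among the stationary strategies that do so.

\subsubsection*{Assumptions}
\begin{enumerate}
\item[(A1)] If $\beta=1$, every stationary strategy $g$ induces a chain with one recurrent class.
\item[(A2)] Some stationary strategy of player 2 satisfies all his constraints strictly against every $f$.
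\end{enumerate}

\subsection{Occupation measure}

Let $Q$ be the set of probability vectors $x$ on $\mathcal K^2$ with
\[
\sum_{a}x(s',a)-\beta\sum_{s,a}p(s'|s,a)x(s,a)=(1-\beta)\gamma(s'),\qquad s'\in S.
\]
A vector $x$ is the occupation measure of $g$ if and only if $x\in Q$ and $g(s,a)\sum_{a'}x(s,a')=x(s,a)$ for all $(s,a)$ \cite{Altman}. The cost of player $i$ is then $f^TC^ix$, and the coupled constraints are $f^TD^lx\le0$, $l=1,\dots,k$. Here $C^i$ and $D^l$ are block diagonal matrices of immediate costs, with one block for each state.

Let $F=\{f:M^1f\ge m^1\}$ be the polytope of strategies that satisfy the subscription constraints. Let $X=\{x:M^2x\ge m^2\}$ be the polytope of those $x\in Q$ that satisfy the decoupled constraints. By linear programming duality, $(f,x)\in F\times X$ corresponds to an equilibrium if and only if there are $\mu^1,\mu^2,\delta\ge0$ and $\sigma\le0$ with
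\begin{equation}\label{eq:kkt}
\begin{gathered}
(M^1)^T\mu^1=C^1x,\qquad (M^2)^T\mu^2=(C^2)^Tf+\sum_{l=1}^k\delta_l(D^l)^Tf,\\
f^TD^lx=\sigma_l\quad(l=1,\dots,k),\qquad \Gamma-\delta^T\sigma=0,
\end{gathered}
\end{equation}
where
\[
\Gamma=(\mu^1)^T(M^1f-m^1)+(\mu^2)^T(M^2x-m^2)\ge0 .
\]
By (A2) the feasible set of player 2 varies continuously with $f$. Hence an equilibrium exists by Kakutani's theorem; see also \cite{AS,SH}.

\subsection{Mathematical programming formulation}

\begin{definition}\label{def:prog}
A \emph{program with $r$ quadratic constraints} minimizes a polynomial of degree at most two in a finite vector $\eta$ of variables. It has finitely many linear equations and inequalities, and $r$ constraints of the form $q(\eta)=0$ or $q(\eta)\le0$ with $\deg q\le2$. The coefficients are real, no convexity is required, and some variables may be restricted to be integers.

The program \emph{characterizes} a game if there are affine \emph{recovery maps} $\eta\mapsto Y^i(\eta)\in\R^{\mathcal K^i}$, one for each player, with two properties. Each $Y^i$ is nonnegative and nonzero at every global minimum. A profile $(f^i)_i$ of stationary strategies is a Nash equilibrium if and only if, for some global minimum $\eta$,
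\[
f^i(s,a)\sum_{a'}Y^i(\eta;s,a')=Y^i(\eta;s,a)\qquad\text{for all $i$ and all }(s,a)\in\mathcal K^i .
\]
\end{definition}

This is the recovery rule of \cite{SH}, where $Y^1=f$ and $Y^2=x$. The programs [MP1] and [MP2] of that paper fit the definition and have up to $|\mathcal K^2|+k$ quadratic constraints. Integer variables are admitted only to make the lower bounds stronger. None of our programs uses them.

\begin{lemma}\label{lem:cs}
Let $z,z_1,\dots,z_K$ be vectors of equal length, with first entries $1,\tau_1,\dots,\tau_K$. The equations
\begin{equation}\label{eq:cs}
\|z\|^2=y_0^2,\qquad z^Tz_l=y_0y_l\quad(l=1,\dots,K)
\end{equation}
have a solution $y$. Every solution satisfies $\|z_l\|^2-y_l^2\ge0$, with equality if and only if $z_l=\tau_lz$.
\end{lemma}

\begin{proof}
We have $|y_0|=\|z\|\ge1$ and $y_l=z^Tz_l/y_0$. By the Cauchy--Schwarz inequality $y_l^2\le\|z_l\|^2$, with equality exactly when $z_l$ is a multiple of $z$. The first entries determine the multiple.
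\end{proof}

We introduce vectors $f_l\in\R^{\mathcal K^1}$, which will stand for $\delta_lf$, and write $z=(1,f)$ and $z_l=(\delta_l,f_l)$. The variables are $\eta=(f,x,\mu^1,\mu^2,\delta,\sigma,f_1,\dots,f_k,y)$, and the program is
\begin{align*}
\text{[P1]}\qquad&\min_\eta\ \Gamma-\delta^T\sigma+\sum_{l=1}^k\left(\|z_l\|^2-y_l^2\right)\\
\text{s.t.}\quad
&(i)\ \ M^1f\ge m^1,\quad M^2x\ge m^2,\quad \mu^1,\mu^2,\delta\ge0,\quad\sigma\le0,\\
&(ii)\ \ (M^1)^T\mu^1=C^1x,\\
&(iii)\ \ (M^2)^T\mu^2=(C^2)^Tf+\textstyle\sum_{l=1}^k(D^l)^Tf_l,\\
&(iv)\ \ f^TD^lx=\sigma_l,\quad l=1,\dots,k,\\
&(v)\ \ z^Tz_l=y_0y_l,\quad l=1,\dots,k,\\
&(vi)\ \ \|z\|^2=y_0^2 .
\end{align*}
Only the $2k+1$ constraints $(iv)$--$(vi)$ are nonlinear.

\begin{theorem}\label{thm:upper}
Under \textup{(A1)} and \textup{(A2)}, the program \textup{[P1]} characterizes the game, for either cost criterion. More precisely:
\begin{enumerate}
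\item[(a)] If $(f,g)$ is a Nash equilibrium and $x$ is the occupation measure of $g$, then $(f,x)$ extends to a global minimum of \textup{[P1]} with value zero.
\item[(b)] If $\eta$ is a global minimum of \textup{[P1]} and $g$ has occupation measure $x$, then $(f,g)$ is a Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
By $(i)$ and Lemma \ref{lem:cs}, the terms $\Gamma$, $-\delta^T\sigma$ and $\|z_l\|^2-y_l^2$ are nonnegative at every feasible point.

(a) Take a solution of \eqref{eq:kkt} and put $f_l=\delta_lf$, $y_0=\|z\|$ and $y_l=\delta_l\|z\|$. This point is feasible and has value zero.

(b) An equilibrium exists, so the optimal value is zero by (a). Hence all the terms above vanish at $\eta$. Lemma \ref{lem:cs} gives $f_l=\delta_lf$, and therefore \eqref{eq:kkt} holds.
\end{proof}

\begin{remark}\label{rem:GP}
Take $\rho$ integer polynomials of degree at most two in $m$ variables. By \cite[Theorem 1.2]{GP}, every connected component of their real zero set contains a point with a real univariate representation of degree $(2m)^{O(\rho)}$, whose bit size is $(2m)^{O(\rho)}$ times that of the input. Now let the game have rational data of bit size $L$, and let $k\ge1$. Let $\mathcal V$ be the set on which $(iv)$--$(vi)$ hold and the objective vanishes. Choose a face of least dimension of the polyhedron $(i)$--$(iii)$ that meets $\mathcal V$, and let $E$ be its affine hull. The points of $\mathcal V$ in this face lie in its relative interior, so they form an open and closed subset of $\mathcal V\cap E$. Applying the quoted theorem in $E$ with $\rho=2k+2$, we find an equilibrium $(f,x)$ with an exact algebraic description of size $L^{O(k)}$.
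\end{remark}

\subsection{A matching lower bound}

All our lower bounds come from the next statement. Roughly, it says that $K$ relations $w_l=\delta_lu_l$ and $K'$ relations $u_l^Tv_l=0$ between long vectors require $K+K'+1$ quadratic constraints. For $K\ge1$, $0\le K'\le K$ and $n=5K+4$, let $\mathcal M$ be the smooth manifold of all
\[
(\delta,u_1,\dots,u_K,v_1,\dots,v_{K'})\in\R^K\times(\R^n)^{K+K'}
\]
such that the first entry $u_{l,1}$ of $u_l$ is positive for $l\le K$, and $u_l^Tv_l=0$ for $l\le K'$.

\begin{proposition}\label{prop:key}
Consider a program with $r$ quadratic constraints. Let $\Omega$ be the set of its global minima that satisfy a given finite system of linear equations and strict linear inequalities. Let $U_l,W_l$ $(l\le K)$ and $V_l$ $(l\le K')$ be affine maps of $\eta$ into $\R^n$, and let $e_1,e_2$ be real affine functions of $\eta$. Suppose that $e_1$, $e_2$ and all $U_{l,1}$ are positive on $\Omega$, and that, with $\delta_l=W_{l,1}/U_{l,1}$,
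\[
W_l=\delta_lU_l\quad(l\le K),\qquad U_l^TV_l=0\quad(l\le K')\qquad\text{on }\Omega .
\]
If the image of $\pi=(\delta,U/e_1,V/e_2):\Omega\to\mathcal M$ has nonempty interior in $\mathcal M$, then $r\ge K+K'+1$.
\end{proposition}

\begin{theorem}\label{thm:lower}
Let $k\ge1$. Among the single controller games with one state, $O(k^2)$ actions and $k$ coupled constraints that satisfy \textup{(A1)} and \textup{(A2)}, there are a game $G^*$ and a family $G(\theta)$, indexed by a box, with the following properties for either cost criterion.
\begin{enumerate}
\item[(a)] Every program that characterizes $G^*$ has at least $2k+1$ quadratic constraints.
\item[(b)] Each $G(\theta)$ has a unique stationary Nash equilibrium. Suppose that a program with parameter $\theta$ characterizes $G(\theta)$ and has optimal value zero for every $\theta$. Suppose that its linear constraints and recovery maps are affine in $(\eta,\theta)$, and that its objective and quadratic constraints have degree at most two in $(\eta,\theta)$. Then it has at least $2k+1$ quadratic constraints.
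\end{enumerate}
\end{theorem}

The proof uses two observations. The first is that in a game with one state we may let each player choose a point of a box. Enclose a box of $\R^d$ in a simplex, and give the player one action for each of the $d+1$ vertices. His mixed actions correspond affinely and bijectively to the points of the simplex. The inequalities of the box become subscription constraints or decoupled constraints. A function that is affine in each player's point is the expectation of its values at the vertices, so it can serve as a cost or as a constraint. Under both criteria the cost of a stationary profile is its expected immediate cost. If a program characterizes such a game, let $e_i$ be the sum of the entries of $Y^i$. At the global minima $e_i$ is positive, and $e_i$ times any coordinate of the point of player $i$ is given by an affine function of $\eta$.

The second observation is a form of matching pennies.

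\begin{lemma}\label{lem:mp}
Let $I,J$ be compact intervals with interior points $\alpha_0,\omega_0$. Suppose that $\alpha$ minimizes $\alpha'(\omega-\omega_0)$ over $\alpha'\in I$, and that $\omega$ minimizes $\omega'(\alpha_0-\alpha)$ over $\omega'\in J$. Then $\alpha=\alpha_0$ and $\omega=\omega_0$.
\end{lemma}

\begin{proof}
If $\omega>\omega_0$, then $\alpha=\min I<\alpha_0$, and so $\omega=\min J<\omega_0$, a contradiction. The case $\omega<\omega_0$ is symmetric. Thus $\omega=\omega_0$ is an interior minimizer, which forces $\alpha=\alpha_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $K=k$ and $n=5K+4$. The parameter $\theta$ consists of $\bar u_l,\bar v_l\in[-\frac12,\frac12]^n$ and $\bar\delta_l\in[\frac14,\frac12]$ for $l=1,\dots,K$. In $G(\theta)$, player 1 chooses $u_l,w_l\in[-1,1]^n$, and player 2 chooses $v_l,b_l\in[-1,1]^n$ and $\sigma_l\in[-n-1,n+1]$. The costs are
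\begin{equation}\label{eq:costs}
c^1=\sum_{l=1}^K\left[u_l^Tb_l+w_l^T(v_l-\bar v_l)\right],\qquad
c^2=\sum_{l=1}^K\left[(\bar u_l-u_l)^Tb_l-w_l^Tv_l+\bar\delta_l\sigma_l\right].
\end{equation}
The coupled constraints of player 2 are $u_l^Tv_l\le\sigma_l$, $l=1,\dots,k$. Assumption (A1) is trivial, and (A2) holds with $v_l=b_l=0$ and $\sigma_l=1$.

Consider an equilibrium. Lemma \ref{lem:mp}, applied to each coordinate of $(u_l,b_l)$, gives $u_l=\bar u_l$ and $b_l=0$. Since $\bar\delta_l>0$, the best choice of $\sigma_l$ for any $v_l$ is $u_l^Tv_l$. Hence $v_l$ minimizes $(\bar\delta_l\bar u_l-w_l)^Tv_l$. Applying Lemma \ref{lem:mp} to each coordinate of $(w_l,v_l)$, we obtain
\begin{equation}\label{eq:eq}
u_l=\bar u_l,\qquad v_l=\bar v_l,\qquad b_l=0,\qquad w_l=\bar\delta_lu_l,\qquad\sigma_l=u_l^Tv_l .
\end{equation}
Conversely, at this point player 1 is indifferent among all his choices, and player 2 is indifferent among all choices that make his coupled constraints tight. So \eqref{eq:eq} is the unique equilibrium.

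(a) In $G^*$ the costs and coupled constraints are the same, but player 1 also chooses the $\bar u_l$ and $\bar\delta_l$, and player 2 also chooses the $\bar v_l$. All functions remain affine in each player's point, and (A2) holds with $\bar v_l=0$. Each player has $k(3n+1)+1$ actions. A player's new coordinates appear neither in his own cost nor in a coupled constraint. Hence the equilibria of $G^*$ are exactly the points \eqref{eq:eq}, with $\theta$ arbitrary.

Given a program that characterizes $G^*$, let $U_l,W_l,V_l$ be the affine maps that give $e_1u_l$, $e_1w_l$, $e_2v_l$. Let $\Omega$ be the set of global minima with $e_2\sigma_l=0$ and $U_{l,1}>0$ for all $l$. By \eqref{eq:eq}, we have $W_l=\bar\delta_lU_l$ and $U_l^TV_l=0$ on $\Omega$. The image of $\pi$ contains every point $(\bar\delta,\bar u,\bar v)$ of $\mathcal M$ that lies in the parameter box. Proposition \ref{prop:key} with $K=K'=k$ gives $r\ge2k+1$.

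(b) Regard $\theta$ as a vector of variables restricted to its box. This gives one program with the same number of quadratic constraints. Since all optimal values are zero, its global minima are the pairs $(\eta,\theta)$ in which $\eta$ is a global minimum for $\theta$. The last paragraph of (a) now applies without change.
\end{proof}

\begin{remark}
In \eqref{eq:costs} the parameter $\theta$ multiplies only the coordinates of the player who pays the cost. Since $f$ and $x$ are probability vectors here, $\theta$ can be placed in the constant terms of $(ii)$ and $(iii)$. So [P1] has the form required in (b), and that bound is attained too.
\end{remark}

\subsection{Special case: zero sum games}

Let $C^1=-C^2=C$. For $k=0$ a linear program is enough \cite{ASS,HK,SH}. For $k\ge1$ the zero sum property saves exactly one quadratic constraint.

\begin{theorem}\label{thm:zs}
Let $k\ge1$, and consider zero sum single controller games with $k$ coupled constraints that satisfy \textup{(A1)} and \textup{(A2)}, under either cost criterion.
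\begin{enumerate}
\item[(a)] Each of them is characterized by a program of polynomial size with $2k$ quadratic constraints.
\item[(b)] One of them, with one state and $O(k^2)$ actions, is characterized by no program with fewer than $2k$ quadratic constraints.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) First note that a choice among finitely many linear systems $(S_j)$ needs no quadratic constraint. Add a probability vector $(\nu_j)$ and variables $\vartheta_j\ge0$, with linear constraints saying that $\vartheta_j$ bounds the violation of every row of $(S_j)$. The term $\sum_j\nu_j\vartheta_j$ is nonnegative, and it can be made zero exactly when one of the systems holds.

We use the variables $f,x,\mu^1,\mu^2$ and put $z=(1,f,\ell)$, where $\ell=(m^1)^T\mu^1$. The other variables are $z_l=(\delta_l,f_l,\ell_l)$ and $h_l\in\R^{\mathcal K^2}$ for $l\le k$, and scalars $y_0,\dots,y_k$, $\sigma_1,\dots,\sigma_{k-1}$ and $\varepsilon$. The linear constraints are
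\[
f\in F,\quad x\in X,\quad(M^1)^T\mu^1=Cx,\quad\mu^1,\mu^2,\delta,y,\varepsilon\ge0,\quad\sigma\le0,\quad h_k\ge-\varepsilon\mathbf 1 .
\]
The $2k$ quadratic constraints are
\[
\|z\|^2=y_0^2,\qquad z^Tz_l=y_0y_l\ \text{ and }\ h_l^Tx=\sigma_l\quad(l<k),\qquad y_0y_k+h_k^Tx\le z^Tz_k .
\]
We choose among $k+1$ linear systems. The system $(S_0)$ is
\[
(M^2)^T\mu^2=-C^Tf,\qquad h_l=(D^l)^Tf,\quad z_l=0,\quad y_l=0\quad(l=1,\dots,k).
\]
For $1\le j\le k$, let $E^1,\dots,E^{k-1}$ be the matrices $D^l$ with $l\ne j$. The system $(S_j)$ is
\begin{gather*}
(M^2)^T\mu^2=-C^Tf_k+(D^j)^Tf+\sum_{l<k}(E^l)^Tf_l,\qquad(m^2)^T\mu^2=-\ell_k,\\
h_l=(E^l)^Tf\quad(l<k),\qquad h_k=0,\qquad\varepsilon=0 .
\end{gather*}
The objective is
\[
\Gamma-\sum_{l<k}\delta_l\sigma_l+\sum_{l<k}\left(\|z_l\|^2-y_l^2\right)+\left(\|z_k\|^2-y_k^2+2\varepsilon y_k\right)+\sum_{j=0}^k\nu_j\vartheta_j .
\]
At a feasible point $y_0=\|z\|\ge1$ and $h_k^Tx\ge-\varepsilon$, so $y_k\le\|z_k\|+\varepsilon$. If $y_k>\|z_k\|$, this gives $y_k^2-\|z_k\|^2\le2\varepsilon y_k$. Hence the fourth term is always nonnegative, and the other terms are nonnegative as before.

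Suppose that the objective is zero. Then $f$ is a best response to $x$, we have $\ell=f^TCx$, and one of the systems holds. If $(S_0)$ holds, then $x$ satisfies all coupled constraints and minimizes $-f^TCx$ over the whole of $X$. So $(f,x)$ is an equilibrium.

If $(S_j)$ holds with $j\ge1$, then $y_k=\|z_k\|$ and $\|z\|\,\|z_k\|\le z^Tz_k$. Together with Lemma \ref{lem:cs} this gives $z_l=\delta_lz$ for all $l\le k$. Therefore $x$ minimizes the function
\[
x'\mapsto-\delta_kf^TCx'+f^TD^jx'+\sum_{l<k}\delta_lf^TE^lx'
\]
over $X$, and the minimum value is $(m^2)^T\mu^2=-\delta_k\ell$. Evaluating the function at $x$ and using $\delta_l\sigma_l=0$, we get $f^TD^jx=0$. If $\delta_k$ were zero, the minimum value would be zero, whereas (A2) provides a point of $X$ with a negative value. So $\delta_k>0$. Dividing by $\delta_k$ gives \eqref{eq:kkt}, with multiplier $1/\delta_k$ for $D^j$ and $\delta_l/\delta_k$ for $E^l$.

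Conversely, take an equilibrium, with multipliers $\delta^*$ in \eqref{eq:kkt}. If $\delta^*=0$, use $(S_0)$ with $\varepsilon$ large. Otherwise choose $j$ with $\delta_j^*>0$ and use $(S_j)$. Divide $\mu^2$ by $\delta_j^*$, put $\delta_k=1/\delta_j^*$, and for $l<k$ let $\delta_l$ be the multiplier of $E^l$ divided by $\delta_j^*$. Put $z_l=\delta_lz$, $y_0=\|z\|$ and $y_l=\delta_l\|z\|$. In both cases we obtain a feasible point of value zero. Since an equilibrium exists, the program characterizes the game.

(b) Let $n=5k+4$. Player 1 chooses $u_l,w_l\in[-1,1]^n$ for $l\le k$, numbers $\bar\delta_l\in[\frac14,\frac12]$ for $l<k$, and $\alpha\in[2,4]$. Player 2 chooses $v_l\in[-1,1]^n$ for $l\le k$, numbers $\sigma_l\in[-n-1,n+1]$ for $l<k$, and $\sigma_k\in[-2k(n+1),2k(n+1)]$. The costs are $c^1=-c^2=w_k^Tv_k-\sigma_k$. The coupled constraints are
\[
u_l^Tv_l\le\sigma_l\quad(l<k),\qquad u_k^Tv_k+\sum_{l<k}\left(\bar\delta_l\sigma_l-w_l^Tv_l\right)\le\alpha\sigma_k .
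\]
Assumption (A2) holds with all $v_l=0$, $\sigma_l=1$ for $l<k$, and $\sigma_k=k$.

Put $\bar\delta_k=1/\alpha$. For any $v_1,\dots,v_k$, the unique best choice of $\sigma$ makes all coupled constraints tight. The cost of player 2 is then
\[
(\bar\delta_ku_k-w_k)^Tv_k+\bar\delta_k\sum_{l<k}(\bar\delta_lu_l-w_l)^Tv_l .
\]
So an equilibrium with all $v_l\in(-1,1)^n$ has $w_l=\bar\delta_lu_l$ for $l\le k$ and $\sigma_l=u_l^Tv_l$ for $l<k$. Conversely, every point with $w_l=\bar\delta_lu_l$ for all $l$, with $v_k=0$, and with tight coupled constraints is an equilibrium.

Given a characterizing program, define $U_l,W_l,V_l$ as before. Let $\Omega$ consist of the global minima with $u_{l,1}>0$ and $v_l\in(-1,1)^n$ for $l\le k$, and with $\sigma_l=0$ for $l<k$. After multiplication by $e_1$ or $e_2$ these conditions are linear in $\eta$. The two statements above verify the hypotheses of Proposition \ref{prop:key} with $K=k$ and $K'=k-1$. Hence $r\ge2k$.
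\end{proof}

\begin{remark}
One may instead keep all constraints linear, with continuous variables, and raise the degree of the objective. Degree four is enough: minimize the sum of the squares of the objective of [P1] and of the residuals of $(iv)$--$(vi)$. Degree three is not enough, even for the zero sum game above with $k=1$. Indeed, a cubic with two local minima on a line is constant on that line (compare \cite{AZ}). So the global minima in the relative interior of a face form a convex set, and the cubic is constant on the affine hull of this set. The set of all global minima is therefore a finite union of polyhedra. The first paragraph of the proof of Theorem \ref{thm:zs} would turn it into a characterizing program with $r=0$.
\end{remark}

\subsection{A numerical example}

Take one state, one coupled constraint, no other constraint, and
\[
C^1=-C^2=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad D^1=\begin{pmatrix}1&3&-1\\1&1&-1\end{pmatrix}.
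\]
The third action of player 2 verifies (A2). Against $f=(\alpha,1-\alpha)$, he maximizes $\alpha x_1+(1-\alpha)x_2$ subject to $2x_1+2(1+\alpha)x_2\le1$. If $\alpha(1+\alpha)>1-\alpha$, he takes $x_1>x_2=0$, and player 1 replies with $\alpha=0$. If the reverse inequality holds, he takes $x_2>x_1=0$, and player 1 replies with $\alpha=1$. Neither case is an equilibrium. So $\alpha=\sqrt2-1$, and the unique equilibrium is
\[
f=\left(\sqrt2-1,\ 2-\sqrt2\right),\qquad x=\left(\tfrac{\sqrt2-1}2,\ \tfrac{\sqrt2-1}2,\ 2-\sqrt2\right).
\]
It extends to a global minimum of [P1] with $\delta_1=(\sqrt2-1)/2$, $\sigma_1=0$, $f_1=\delta_1f$, $y_0^2=10-6\sqrt2$ and $y_1=\delta_1y_0$. Thus irrational numbers cannot be avoided in Remark \ref{rem:GP}, even when $k=1$.

\section{Constrained stochastic game with independent state processes}\label{sec:ind}

In the model of \cite{AABDEM} and \cite[Section 3]{SH} there are $N\ge2$ players. Player $i$ controls his own Markov chain, with finite state space $S^i$ and finite set $\mathcal K^i$ of state-action pairs. The chains start and move independently. A player observes only his own states and actions, and in particular he does not observe his costs. He minimizes an expected average cost subject to upper bounds on other expected average costs. The immediate costs may depend on the states and actions of all players. A constraint is decoupled if its immediate cost depends only on the state and action of its owner. Stationary Nash equilibria are defined as in Section \ref{sec:sc}.

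Let $k$ be the total number of coupled constraints. The set of stationary strategies of player $i$ has dimension $d_i=|\mathcal K^i|-|S^i|$. We number the players so that $d_1\ge d_2\ge\dots\ge d_N$, and put
\[
K=k+d_3+\dots+d_N .
\]

\subsubsection*{Assumptions}
\begin{enumerate}
\item[(B1)] Under every stationary strategy, the chain of each player has one recurrent class, and this class is aperiodic.
\item[(B2)] Each player has a stationary strategy that satisfies all his constraints strictly against all stationary strategies of the others.
\end{enumerate}
Aperiodicity is not stated in \cite{SH}. We include it because the product formula \eqref{eq:prod}, which is also used there, can fail for periodic chains. The games in our lower bound have one state for each player.

\subsection{Average occupation measure}

The occupation measures $x^i$ of player $i$ form a polytope $Q^i$, defined like $Q$ with $\beta=1$. By (B1) and independence, the expected average of an immediate cost $c$ under a stationary profile is
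\begin{equation}\label{eq:prod}
\sum_{s,a}c(s,a)\prod_{j=1}^Nx^j(s^j,a^j).
\end{equation}
The $|S^i|+1$ equations defining $Q^i$ have rank $|S^i|$. Indeed, the balance equations sum to zero, and by (B1) the columns selected by a deterministic strategy are independent. So we can write $x^i$ as an injective affine function of $t^i\in\R^{d_i}$. Nonnegativity and the decoupled constraints become a system $M^it^i\ge m^i$. The costs $C^i(t)$ and the coupled constraints $D^l(t)\le0$ are affine in each $t^j$ separately. Let $L_i$ be the set of indices of the coupled constraints of player $i$. An equilibrium exists under (B1) and (B2) \cite{AABDEM}.

\subsection{Mathematical programming formulation and lower bound}

\begin{theorem}\label{thm:ind}
Consider games with independent state processes that satisfy \textup{(B1)} and \textup{(B2)}.
\begin{enumerate}
\item[(a)] Every such game with $K\ge1$ is characterized by a program with $2K+1$ quadratic constraints, whose size is polynomial in the size of the cost and transition tables. If $K=0$, no quadratic constraint is needed.
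\item[(b)] For all $N\ge2$, $k\ge0$ and $d_3\ge\dots\ge d_N\ge0$ with $K\ge1$, there is such a game, with $d_1,d_2=O(K^2)$, for which every characterizing program has at least $2K+1$ quadratic constraints.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By linear programming duality, a point $t$ with $M^it^i\ge m^i$ for all $i$ corresponds to an equilibrium if and only if there are $\mu^i,\delta\ge0$ and $\sigma\le0$ such that
\begin{equation}\label{eq:kktN}
(M^i)^T\mu^i=\nabla_{t^i}C^i(t)+\sum_{l\in L_i}\delta_l\nabla_{t^i}D^l(t)\quad(i\le N),\qquad D^l(t)=\sigma_l\quad(l\le k),
\end{equation}
and such that the nonnegative quantity $\Psi=\sum_i(\mu^i)^T(M^it^i-m^i)-\delta^T\sigma$ is zero. If $K=0$, then \eqref{eq:kktN} is linear, and it suffices to minimize $\Psi$.

Let $K\ge1$ and put $\tau=(\delta,t^3,\dots,t^N)\in\R^K$. Let $\mathcal J$ be the family of subsets of $\{1,\dots,K\}$ that contain at most one index from each of the blocks $\delta,t^3,\dots,t^N$. It has $(k+1)\prod_{i\ge3}(d_i+1)$ members. Write $\tau^J=\prod_{l\in J}\tau_l$.

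Introduce a vector $z=(z^J)_{J\in\mathcal J}$, with blocks of length $1+d_1+d_2$ and with $z^\emptyset$ placed first. Introduce vectors $z_1,\dots,z_K$ of the same shape. Impose the following linear constraints: $z^\emptyset=(1,t^1,t^2)$, the first entry of $z_l$ is $\tau_l$, and
\[
z^{J\cup\{l\}}=z_l^J\qquad\text{whenever }l\notin J\text{ and }J\cup\{l\}\in\mathcal J .
\]
Impose also the sign conditions, the systems $M^it^i\ge m^i$, and the $K+1$ equations \eqref{eq:cs}. Take the objective $\Psi+\sum_l(\|z_l\|^2-y_l^2)$. By Lemma \ref{lem:cs} it is nonnegative, and where it is zero we have $z_l=\tau_lz$ for all $l$. Induction on $|J|$ then gives
\begin{equation}\label{eq:zJ}
z^J=\tau^J(1,t^1,t^2),\qquad J\in\mathcal J .
\end{equation}
Conversely, the values \eqref{eq:zJ} and $z_l=\tau_lz$ satisfy the linear constraints on $z,z_1,\dots,z_K$.

It remains to impose \eqref{eq:kktN}. For $i=1,2$, every monomial on the right side is an entry of \eqref{eq:zJ}, so these equations become linear in $z$. In the other equations every monomial is an entry of \eqref{eq:zJ}, or such an entry times a coordinate of $t^2$. There are $d_3+\dots+d_N+k=K$ of these equations, and each becomes one quadratic constraint. The resulting program has $2K+1$ quadratic constraints. Its feasible points of value zero correspond exactly to the equilibria, and an equilibrium exists. So it characterizes the game, with $Y^i=x^i$.

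(b) Give each player one state. Start from the boxes and costs \eqref{eq:costs}, with the present $K$ and with $n=5K+4$. Impose the coupled constraint $u_l^Tv_l\le\sigma_l$ on player 2 only for $l\le k$. Distribute the indices $l>k$ among the players $3,\dots,N$, giving $d_i$ of them to player $i$. The owner of $l$ chooses $\delta_l\in[0,1]$. His cost is the sum of $\delta_l(\sigma_l-u_l^Tv_l)$ over his indices. Finally, add $\sum_{l>k}\delta_l(u_l^Tv_l-\sigma_l)$ to $c^2$.

Consider an equilibrium and an index $l>k$. The coefficient of $\sigma_l$ in $c^2$ is $\bar\delta_l-\delta_l$. Lemma \ref{lem:mp}, applied to $(\delta_l,\sigma_l)$, gives $\delta_l=\bar\delta_l$ and $\sigma_l=u_l^Tv_l$. The vector $v_l$ then minimizes $(\bar\delta_lu_l-w_l)^Tv_l$, just as it does for $l\le k$. As in the proof of Theorem \ref{thm:lower}, the unique equilibrium is \eqref{eq:eq}, together with $\delta_l=\bar\delta_l$ for $l>k$.

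Now let players 1 and 2 choose $\theta$ as they do in $G^*$. Then $d_1=d_2=K(3n+1)$. Assumption (B1) is trivial. Assumption (B2) holds with the earlier choice for player 2 and with the centers of the boxes for the other players. The argument of Theorem \ref{thm:lower}(a), with $K'=K$, gives $r\ge2K+1$.
\end{proof}

\subsubsection*{Special cases}

For $N=2$ and $k\ge1$ the worst case number is $2k+1$, as in the single controller class. For $N=2$ and $k=0$ we recover the existence of a quadratic program, which is [QP3] in \cite{SH}. For $N=3$ and $k=0$, if the smallest player has one state and two actions, then three quadratic constraints are sufficient however large the other two chains are, and two are not always sufficient.

\appendix
\section{Proof of Proposition \ref{prop:key}}\label{app}

No game appears in this appendix, and we reuse letters such as $s$, $t$ and $\mu$. A \emph{quadric} is a polynomial of degree at most two on an affine subspace of a Euclidean space. Its gradient and Hessian are taken within that subspace. Manifolds are smooth, embedded, nonempty and of pure dimension. To \emph{shrink} a manifold is to replace it by a nonempty open subset. Some quadrics \emph{cut out} a manifold $Z$ if $Z$ is an open subset of their common zero set. We call $Z$ \emph{regular of order $s$} if it is cut out, in some affine subspace, by $s$ quadrics whose gradients are independent at every point of $Z$.

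We use three standard facts \cite[Chapter 2 and Section 9.1]{BCR}. The image of a semialgebraic set under a semialgebraic map is semialgebraic. A semialgebraic set and its closure have the same dimension. Every semialgebraic set has a finite partition into semialgebraic manifolds, called strata, such that a stratum which meets the closure of another one lies in that closure and has smaller dimension. In particular, a stratum of largest dimension is open in the set.

\subsection*{Multipliers}

Let $q_1,\dots,q_\rho$ cut out $Z$, and suppose that their gradients have constant rank $j<\rho$ on $Z$. For $\mu\in\R^\rho$ put $q_\mu=\sum_i\mu_iq_i$, and let $H_\mu$ be its Hessian. After shrinking and renumbering, $\nabla q_1,\dots,\nabla q_j$ are independent on $Z$. There is then a unique smooth map $\lambda:Z\to\R^\rho$ with
\begin{equation}\label{eq:lambda}
\nabla q_{\lambda(\eta)}(\eta)=0,\qquad\lambda_{j+1}=1,\qquad\lambda_i=0\quad(i>j+1).
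\end{equation}
Shrinking again, we may assume that $d\lambda$ has constant rank $\kappa$ and that $H_{\lambda(\eta)}$ has constant rank. The fibers of $\lambda$ are then manifolds of codimension $\kappa$ in $Z$.

\begin{lemma}\label{lem:mult}
In this situation fix $\eta_0\in Z$. Put $\lambda_0=\lambda(\eta_0)$, $H=H_{\lambda_0}$, $L=\eta_0+\ker H$ and $\Lambda=\R\lambda_0+\operatorname{im}d\lambda(\eta_0)$. Then $L$ contains the fiber $\lambda^{-1}(\lambda_0)$, the space $\Lambda$ has dimension $\kappa+1$, and $q_\mu$ vanishes identically on $L$ for every $\mu\in\Lambda$.
\end{lemma}

\begin{proof}
The space $L$ is the set of critical points of $q_{\lambda_0}$. So it contains the fiber, and $q_{\lambda_0}$ is constant on it, with value $q_{\lambda_0}(\eta_0)=0$. Vectors in the image of $d\lambda$ have entry $j+1$ equal to zero, so $\dim\Lambda=\kappa+1$.

Let $\eta(\tau)$ be a curve in $Z$ with $\eta(0)=\eta_0$ and initial velocity $t$, and let $\mu=d\lambda(t)$. Differentiating \eqref{eq:lambda} gives $\nabla q_\mu(\eta_0)=-Ht$, which is orthogonal to $\ker H$. Since $H_{\lambda(\eta(\tau))}$ has constant rank, any $v\in\ker H$ extends to a smooth curve $v(\tau)$ in its kernel. Differentiation gives $H_\mu v+H\dot v=0$, and so $v^TH_\mu v=0$. Also $q_\mu(\eta_0)=0$. Hence $q_\mu(\eta_0+v)=0$ for all $v\in\ker H$.
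\end{proof}

\begin{lemma}\label{lem:reg}
Suppose that $Z$ is cut out by quadrics whose gradients have rank at most $j$ on $Z$. Then $Z$ contains a regular manifold $Z'$ of some order $s$ with $\dim Z-\dim Z'+s\le j$.
\end{lemma}

\begin{proof}
We use induction on the number $\rho$ of quadrics. Decreasing $j$ and shrinking $Z$, we may assume that the rank equals $j$ everywhere. If $j=\rho$, take $Z'=Z$. This covers the case $\rho=0$.

Otherwise apply Lemma \ref{lem:mult}, and let $\Lambda'$ be a complement of $\Lambda$ in $\R^\rho$. A basis of $\Lambda'$ gives $\rho-\kappa-1$ quadrics that have the same zero set in $L$ as $q_1,\dots,q_\rho$. In a small open ball about $\eta_0$ this zero set coincides with $Z\cap L$. There it has dimension at least $\dim Z-\kappa$, because $Z\cap L$ contains the fiber. Let $Z_1$ be a stratum of largest dimension of this semialgebraic set. It is cut out in $L$ by the new quadrics.

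At $\eta\in Z_1$, the space $\{\mu:\nabla q_\mu(\eta)=0\}$ has dimension $\rho-j$. It meets $\R^{j+1}\times\{0\}$, which contains $\Lambda$, only in a line. So its projection to $\Lambda'$ along $\Lambda$ has dimension at least $\rho-j-1$. This projection consists of linear relations among the gradients of the new quadrics in $L$, because $q_\mu$ vanishes on $L$ for $\mu\in\Lambda$. These gradients therefore have rank at most $(\rho-\kappa-1)-(\rho-j-1)=j-\kappa$. By induction, $Z_1$ contains a regular $Z'$ of order $s$ with $\dim Z_1-\dim Z'+s\le j-\kappa$. Since $\dim Z\le\dim Z_1+\kappa$, the lemma follows.
\end{proof}

\subsection*{Proof of the proposition}

Put $R=K+K'\le2K$, and suppose that $r\le R$.

\medskip\noindent\emph{Step 1: a smooth piece of the set of global minima.}
Partition $\Omega$ according to the values of the integer variables and the set of active constraints. This gives countably many semialgebraic pieces. Since $\pi(\Omega)$ has interior, the image of some piece $\Omega_0$ has dimension $\dim\mathcal M$.

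Let $\mathcal A$ be the affine space defined by the integer values of $\Omega_0$, its active linear constraints, and the given linear equations. Let $q_1,\dots,q_\rho$ be the restrictions to $\mathcal A$ of the active quadratic constraints and of the objective minus its optimal value. Then $\rho\le R+1$. The set $\Omega_0$ is open in the common zero set of these quadrics, since all remaining conditions are strict inequalities. Their gradients are dependent at every point of $\Omega_0$. Otherwise we could lower the objective slightly while keeping the active quadratic constraints equal to zero, and the new point would be feasible.

Among the strata of $\Omega_0$ whose image has dimension $\dim\mathcal M$, choose one of largest dimension. It does not meet the closure of another stratum. If it did, that stratum would have larger dimension and, by continuity of $\pi$, an image of full dimension. So the chosen stratum is open in $\Omega_0$. By Sard's theorem, $\pi$ is a submersion on a nonempty open subset $Z$ of it. The manifold $Z$ is cut out by $q_1,\dots,q_\rho$.

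At each $\eta\in Z$, the tangent space $T$ of $Z$ has the following properties.
\begin{enumerate}
\item[(T1)] The forms $d\delta_1,\dots,d\delta_K$ are independent on $T$.
\item[(T2)] The image of $T$ under the linear map $(dU,dV)$ has codimension at most $K+2$ in $(\R^n)^{K+K'}$.
\item[(T3)] $dW_l(t)=\delta_l(\eta)\,dU_l(t)+d\delta_l(t)\,U_l(\eta)$ for all $t\in T$.
\end{enumerate}
Property (T1) holds because $\pi$ is a submersion, and (T3) is the derivative of $W_l=\delta_lU_l$. For (T2), the differential of $(U/e_1,V/e_2)$ maps $T$ onto a subspace of codimension $K'$. On the subspace of $T$ where $de_1=de_2=0$, which has codimension at most two, this differential equals $(dU/e_1,dV/e_2)$.

\medskip\noindent\emph{Step 2: regular submanifolds of $Z$.}
Let $Z'\subseteq Z$ be regular of order $s$ and of codimension $\kappa$ in $Z$, with $\kappa+s\le R$. Let $T'$ be its tangent space at a point $\eta$. We claim the following.
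\begin{enumerate}
\item[(C1)] $\kappa=K$, $s=K'$, and every $d\delta_l$ vanishes on $T'$.
\item[(C2)] If a quadric vanishes on $Z'$, then the restriction of its Hessian to $T'$ is either zero, or has more than $2K$ positive and more than $2K$ negative eigenvalues.
\end{enumerate}

Let $\mathcal H$ be the space of the restrictions in (C2). We first show that $\dim\mathcal H\le s$. Work in the affine space in which $s$ quadrics $g_i$ with independent gradients cut out $Z'$. If a quadric $h$ vanishes on $Z'$, then $h-\sum_i\alpha_ig_i$ has zero gradient at $\eta$ for suitable $\alpha_i$. Differentiating twice along curves in $Z'$ shows that its Hessian vanishes on $T'$. So the restricted Hessians of the $g_i$ span $\mathcal H$.

By (T2), the image of $T'$ under $(dU,dV)$ has codimension at most $K+2+\kappa$. For $i=2,\dots,n$, the quadric $W_{l,i}U_{l,1}-W_{l,1}U_{l,i}$ vanishes on $Z$. By (T3), its quadratic part at $t\in T'$ equals
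\[
d\delta_l(t)\,\big[\,U_{l,i}(\eta)\,dU_{l,1}(t)-U_{l,1}(\eta)\,dU_{l,i}(t)\,\big].
\]
Since $U_{l,1}(\eta)>0$, the $n-1$ brackets are independent linear forms in the vector $dU_l(t)$. On $T'$ they therefore span a space of dimension at least $n-1-(K+2+\kappa)$. Multiplication by a nonzero linear form is injective. So if $d\delta_l$ were nonzero on $T'$, we would have $s\ge n-K-3-\kappa$, and hence $n\le3K+3$, which is false. Thus every $d\delta_l$ vanishes on $T'$, and $\kappa\ge K$ by (T1).

The forms $dU_l(t)^TdV_l(t)$, $l\le K'$, belong to $\mathcal H$. On $(\R^n)^{K+K'}$, a nontrivial combination of the forms $u_l^Tv_l$ has at least $n$ positive and at least $n$ negative eigenvalues. On $T'$ the corresponding combination therefore has at least $n-(K+2+\kappa)\ge2K+2$ eigenvalues of each sign. So these $K'$ forms are independent, and $s\ge K'$. Since $\kappa+s\le K+K'$, we get $\kappa=K$ and $s=K'$, and the $K'$ forms span $\mathcal H$. This proves (C1) and (C2).

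\medskip\noindent\emph{Step 3: the fibers of the multiplier.}
The gradients of $q_1,\dots,q_\rho$ have rank at most $\rho-1\le R$ on $Z$. If the rank were everywhere less than $R$, Lemma \ref{lem:reg} would contradict (C1). Hence $\rho=R+1$, and after shrinking $Z$ the rank is $R$ everywhere. Shrink and renumber as before Lemma \ref{lem:mult}, and use the notation of that lemma with $j=R$.

Put $Z'=Z\cap L$. At a point of $Z'$ the gradient of $q_{\lambda_0}$ vanishes, so $\lambda=\lambda_0$ there by uniqueness in \eqref{eq:lambda}. Thus $Z'$ is exactly the fiber through $\eta_0$. It has codimension $\kappa$ in $Z$, and by Lemma \ref{lem:mult} it is cut out in $L$ by $R-\kappa$ quadrics. Suppose that their gradients were dependent everywhere on $Z'$. Then Lemma \ref{lem:reg} would give a regular submanifold whose order and codimension in $Z$ add up to at most $R-1$, contrary to (C1).

We may therefore move $\eta_0$ within $Z'$ to a point where these gradients are independent. This does not change $\lambda_0$, $H$ or $L$. Step 2 now applies to a neighborhood of $\eta_0$ in $Z'$. Its tangent space $T'=\ker d\lambda(\eta_0)$ has codimension $K$ in $T$ and codimension $K'$ in $\ker H$.

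\medskip\noindent\emph{Step 4: $H$ has at most $R$ negative or at most $R$ positive eigenvalues.}
Near $\eta_0$, the equations $q_1=\dots=q_R=0$ define a manifold $B$ of codimension $R$ in $\mathcal A$. In it, $Z$ is the zero set of $\varphi=q_{R+1}|_B=q_{\lambda_0}|_B$. By \eqref{eq:lambda}, every point of $Z$ is a critical point of $\varphi$. Since $\nabla q_{\lambda_0}(\eta_0)=0$, the Hessian of $\varphi$ at $\eta_0$ is the restriction of $H$ to the tangent space of $B$. Its kernel contains $T$.

Suppose that this Hessian is indefinite. Then its rank is at least two, so $Z$ has codimension at least two in $B$. A small connected neighborhood of $\eta_0$ in $B$ therefore stays connected when $Z$ is removed. On the remaining set $\varphi$ takes both signs and has no zero, which is impossible. So $H$ is semidefinite on a subspace of codimension $R$, which proves the assertion.

\medskip\noindent\emph{Step 5: moving the fiber.}
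By (T1) there is a curve $\eta(\tau)$ in $Z$ with $\eta(0)=\eta_0$ and $d\delta_1(\dot\eta)=1$. Dots denote derivatives at $\tau=0$. Put $H(\tau)=H_{\lambda(\eta(\tau))}$. Since $d\lambda$ has constant rank, we can extend each $t\in T'$ to $t(\tau)\in\ker d\lambda(\eta(\tau))$, smoothly in $\tau$ and linearly in $t$. The vector $t(\tau)$ is tangent to the fiber through $\eta(\tau)$, so $H(\tau)t(\tau)=0$ by Lemma \ref{lem:mult}. Differentiating once and twice gives
\[
\dot Ht+H\dot t=0,\qquad\ddot Ht+2\dot H\dot t+H\ddot t=0 .
\]
Multiply the second equation by $t^T$, and use the first equation and $Ht=0$. This gives
\begin{equation}\label{eq:second}
t^T\ddot Ht=2\,\dot t^{\,T}H\dot t\qquad(t\in T').
\end{equation}
The matrix $\ddot H$ is the Hessian of a linear combination of the $q_i$, so (C2) applies to the left side of \eqref{eq:second}. By Step 4, the right side, as a form in $t$, has at most $R\le2K$ eigenvalues of one of the two signs. Hence both sides vanish on $T'$.

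Thus the quadratic form of $H$ vanishes on the subspace $\mathcal S=\{\dot t:t\in T'\}$. A subspace on which a nondegenerate form vanishes has dimension at most the number of positive eigenvalues, and at most the number of negative ones. Applying this modulo $\ker H$ and using Step 4, we get
\[
\dim\mathcal S-\dim(\mathcal S\cap\ker H)\le R .
\]
Define a linear map $\Theta$, with values in the quotient $\R^n/\R U_1(\eta_0)$, by $\Theta(v)=dW_1(v)-\delta_1(\eta_0)\,dU_1(v)$. By (T3) it vanishes on $T'$, which has codimension $K'$ in $\ker H$. Therefore
\begin{equation}\label{eq:small}
\dim\Theta(\mathcal S)\le R+K'\le3K .
\end{equation}

On the other hand, (T3) at $\eta(\tau)$ reads
\[
dW_1(t(\tau))=\delta_1(\eta(\tau))\,dU_1(t(\tau))+d\delta_1(t(\tau))\,U_1(\eta(\tau)).
\]
The maps $dW_1$ and $dU_1$ do not depend on $\tau$, and $d\delta_1(t)=0$ by (C1). Differentiating at $\tau=0$ therefore shows that $\Theta(\dot t)$ is the class of $dU_1(t)$. By (T2), and since $T'$ has codimension $K$ in $T$, we have $\dim dU_1(T')\ge n-2K-2$. Hence
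\[
\dim\Theta(\mathcal S)\ge n-2K-3=3K+1 .
\]
This contradicts \eqref{eq:small}. So $r\ge K+K'+1$. \qed

\end{document}
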